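# Limits of Private Learning with Recruited Public Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-private learner must protect a private sample but may use a public sample freely. Alon, Bassily and Moran showed that for a class of infinite Littlestone dimension, excess error $\alpha$ costs $\Omega(1/\alpha)$ public examples. Their public examples are drawn blindly from the population. We ask what happens if the learner can *recruit* them: it announces a set, and a random member of that set becomes public. The announcements must themselves be differentially private.

We prove that agnostically learning a VC class takes $0$, $\Theta(\log(1/\alpha))$ or $\Theta(1/\alpha)$ recruits, and that all three rates occur. Halfspaces in $\mathbb R^d$ take $\Theta(d\log(1/\alpha))$ recruits, and $\Theta(rd\,\alpha^{-1/r})$ if recruiting is limited to $r\le\ln(1/\alpha)$ rounds.

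## 1 Introduction

Semi-private learning [BNS13] relaxes differentially private (DP) learning by adding examples that need no protection. Alon, Bassily and Moran [ABM19] showed that roughly $1/\alpha$ such examples suffice to learn any fixed VC class to excess error $\alpha$. They also showed that $\Omega(1/\alpha)$ are necessary whenever the Littlestone dimension is infinite, however large the private sample is.

One source of public data that they discuss is users who opt in or sell their records. But someone who pays for records need not buy them at random. After studying its private data, a learner could ask for a volunteer between 52 and 55 years old, and then use that volunteer's record to word a narrower request.

We model this with *calls*. A call is a set $Q$ of examples, and it is answered by a random example from $Q$. Calls are visible to everyone, so the calls and the final hypothesis must together be DP with respect to the private sample. We study the number $m_{\mathcal H}(\alpha)$ of calls needed to learn a class $\mathcal H$ agnostically.

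It is not clear that calls should help. The lower bound of [ABM19] hides a hard problem in an $O(\alpha)$ fraction of the population, where the public sample misses it. The private sample shows where this fraction lies, but announcing its location may already violate privacy.

### Main Results

1. **Upper bound.** Every semi-algebraic class with $d$ real parameters can be learned with $O(rd\,\alpha^{-1/r})$ calls in $r$ rounds, and hence with $O(d\log(1/\alpha))$ calls. The learner satisfies pure DP and uses no public labels.

2. **Lower bound.** Every class of infinite Littlestone dimension needs $\Omega(\log(1/\alpha))$ calls, even with approximate DP and public labels. For halfspaces, the upper bound is tight up to an absolute constant in $d$, $\alpha$ and $r\le\ln(1/\alpha)$ simultaneously.

3. **Trichotomy.** Every class of finite VC dimension satisfies exactly one of
$$m_{\mathcal H}(\alpha)=0,\qquad m_{\mathcal H}(\alpha)=\Theta(\log(1/\alpha)),\qquad m_{\mathcal H}(\alpha)=\Theta(1/\alpha),$$
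and each case occurs. In fact, if $1/(30\alpha)$ calls suffice for a single $\alpha\le1/4$, then $O(\log(1/\alpha))$ calls suffice as $\alpha\to0$.

The last two cases are separated by a property we call *screenability*. It says that the class can be weakly learned under DP when public examples of only one label are available.

Constants in the trichotomy depend on the class. We count only public examples, and do not optimize the private sample size or the running time.

### Techniques

**Upper bound.** In any region of the domain, the majority label is easy to recruit. Screenability says that this one label suffices to make progress, and boosting turns each round of progress into a constant-factor gain. For semi-algebraic classes, a cell decomposition gives explicit bounds.

**Lower bounds.** We apply the dilution of [ABM19] to a recruiting learner. To reach the hidden fraction with few calls, the learner must post a call that favours it before it has recruited anyone from it. That call witnesses screenability. The other lower bounds rest on a Ramsey-type lemma: on a suitable ordered set, a privately produced set has almost constant density between consecutive public points.

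### Related Work

For blindly drawn public data, the best general upper bound is $O(\mathrm{VC}(\mathcal H)/\alpha)$ [HKLM24], which matches [ABM19] for each fixed class. Recent bounds on private sample size [MY26, ST26] concern the first case of our trichotomy.

The closest model we know is that of Livni, Moran, Nissim and Pabbaraju [LMNP24], whose learner selects some of its own records to be exempt from privacy. If the other records are protected only conditionally on not being selected, logarithmically many exemptions suffice for every VC class. If the selected indices must be DP, the $\Omega(1/\alpha)$ bound returns. In our model it is the selection criterion that is DP, and both behaviours appear.

Bassily, Moran and Nandi [BMN20] introduced learning with one public label and solved it for halfspaces. Screening is a weak-learning version of their problem. Calls are a form of the conditional sampling used in distribution testing [CFGM13, CRS15]. Other borrowed tools are credited where they are used.

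## 2 Preliminaries

### Notation

Let $\mathcal Z=\mathcal X\times\{0,1\}$ and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. For a distribution $\mathcal D$ on $\mathcal Z$ with marginal $\mathcal D_{\mathcal X}$, write $\mathrm{err}(h;\mathcal D)=\Pr[h(x)\ne y]$ and $\mathrm{dis}(h,g)=\Pr[h(x)\ne g(x)]$. We call $\mathcal D$ *realizable* if some $h\in\mathcal H$ has error $0$.

To avoid questions of measurability, general classes have countable domains. Semi-algebraic classes live on $\mathbb R^q$, where all sets we use are Borel.

The private sample size is always $n$. The symbol $o(1)$ refers to $n\to\infty$ with all other parameters fixed, uniformly over input distributions.

### Definitions

**Definition 2.1** (Differential privacy [DMNS06]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for every event $O$ and all $S,S'$ differing in one record. It is *private* if it is $(\epsilon,\delta(n))$-DP with $\epsilon$ independent of $n$ and $\delta(n)=n^{-\omega(1)}$. It is *pure* if moreover $\delta=0$.

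The value of $\epsilon$ is immaterial, since running on a small random fraction of the sample reduces it to $0.1$. An adaptive composition of a fixed number of private algorithms is private.

**Definition 2.2** (Recruiting learner). Fix round sizes $k_1+\dots+k_r=m$ and an audience size $N$, all independent of $n$. The learner receives a private sample $S\in\mathcal Z^n$. In round $t$ it posts $k_t$ *calls* $Q\subseteq\mathcal Z$, and gets for each an *answer* in $Q\cup\{\bot\}$. It then outputs $\hat h:\mathcal X\to\{0,1\}$. For every rule that produces answers from the calls so far, the map from $S$ to the calls, answers and output must be private, with the same $\epsilon,\delta$ for all rules.

In a *run on $\mathcal D$*, we have $S\sim\mathcal D^n$, and each call is sent to a fresh *audience* drawn from $\mathcal D^N$. The answer is the first audience member in $Q$, or $\bot$ if there is none. The learner is *$\alpha$-accurate* if, for all large $n$ and all $\mathcal D$, with probability at least $0.9$,
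$$\mathrm{err}(\hat h;\mathcal D)\le\inf_{h\in\mathcal H}\mathrm{err}(h;\mathcal D)+\alpha .$$
It is *unlabeled* if its calls are subsets of $\mathcal X$ and it receives the answers without labels.

Let $m_{\mathcal H}(\alpha,r)$ be the least number of calls of an $\alpha$-accurate $r$-round learner, and let $m_{\mathcal H}(\alpha)=\min_r m_{\mathcal H}(\alpha,r)$. Semi-private learning is the case where every call is $\mathcal Z$.

**Definition 2.3** (Screener). An *instance* consists of a bit $b$ and distributions $P,R$ on $\mathcal X$ such that some $h\in\mathcal H$ equals $b$ almost surely under $R$ and $1-b$ almost surely under $P$. Write $\mathrm{adv}(B)=P(B)-R(B)$.

A *$(k,\gamma)$-screener* receives $b$, $k$ public points from $R$, and $n$ private pairs from $P\times R$, and outputs a set $B\subseteq\mathcal X$. It must be private with respect to the pairs for every public input. For all large $n$ and all instances, it must satisfy $\mathbb E\,\mathrm{adv}(B)\ge\gamma$. The class is *screenable* if it has a $(k,\gamma)$-screener for some $k$ and some $\gamma>0$.

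We use the following known results.

**Lemma 2.4.**

(a) (Private selection [MT07, KLNRS08].) Given a list of boundedly many bounded loss functions, a pure algorithm selects one whose population loss is, in expectation, within $o(1)$ of the smallest.

(b) [BLM20, ABMS20] If $\mathcal H$ has finite Littlestone dimension, then $m_{\mathcal H}(\alpha)=0$ for all $\alpha$.

(c) (Shelah and Hodges; see [ALMM19].) If $\mathcal H$ has infinite Littlestone dimension, then for every $L$ it realizes all labelings $0^i1^{L-i}$, $0<i<L$, of some sequence of $L$ points.

(d) [HKLM24, Corollary 6.16] $m_{\mathcal H}(\alpha,1)=O(\mathrm{VC}(\mathcal H)/\alpha)$, by a pure learner.

## 3 Upper Bound

**Theorem 3.1** (Screenable classes). If $\mathcal H$ is screenable and has finite VC dimension, then $m_{\mathcal H}(\alpha)=O(\log(1/\alpha))$. The learner is unlabeled, and it is pure if the screener is.

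**Theorem 3.2** (Semi-algebraic classes). Let $\mathcal H=\{h_w:w\in\mathbb R^d\}$, where $\{(w,x):h_w(x)=1\}\subseteq\mathbb R^d\times\mathbb R^q$ is semi-algebraic. Then $m_{\mathcal H}(\alpha,r)=O(rd\,\alpha^{-1/r})$, with an absolute constant, by a pure unlabeled learner.

**Proof overview.** In [ABM19], noisy labels are handled by trying every labeling of the public sample. An interactive learner cannot afford this, since different labelings lead to different calls. We instead relabel the private sample by a good hypothesis that is never revealed, using the procedure of [BNS15]. This reduces both theorems to the realizable case. There, each round shrinks a measure of the remaining uncertainty by a fixed factor.

**Lemma 3.3** (Relabeling). Let $\mathcal H$ have finite VC dimension. Suppose an unlabeled learner $\mathcal B$ has expected error at most $\alpha/100$ on all realizable distributions, for large $n$. Then there is an $\alpha$-accurate unlabeled learner with the same round sizes. It is pure if $\mathcal B$ is.

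*Proof.* Discard records so that $n=n_0^4$, and split the sample $((x_i,y_i))_{i\le n}$ into $K=n_0^3$ blocks of size $n_0$. Among the labelings $\lambda$ of $x_1,\dots,x_n$ realized by $\mathcal H$, pick one with probability proportional to $\exp(-|\{i:\lambda_i\ne y_i\}|)$. Run $\mathcal B$ on a uniformly random block, labeled by $\lambda$.

*Privacy.* Fix an answering rule, and let two samples differ at index $i$. The restriction $\lambda^-$ of $\lambda$ to the other indices ranges over the same set for both. Its total weight is a common quantity times a factor in $[e^{-1},1+e^{-1}]$. So its two probabilities differ by a factor of at most $(e+1)^2<e^3$. Given $\lambda^-$ and the block, the inputs to $\mathcal B$ differ in at most one record. Hence the new learner is $(\epsilon+3,\delta(n_0))$-DP, and $\delta(n_0)=n^{-\omega(1)}$.

*Accuracy.* Put $\eta=n_0^{-3/2}$. For the analysis, fix $\mathcal C\subseteq\mathcal H$ with $\ln|\mathcal C|=O(\log n)$ such that every member of $\mathcal H$ is within disagreement $\eta$ of $\mathcal C$ [Hau95]. Let $g\in\mathcal C$ be within $\eta$ of a hypothesis realizing $\lambda$.

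The following hold with probability $1-o(1)$. By Sauer's lemma there are polynomially many labelings, so $\lambda$ has empirical error within $o(1)$ of the best. By uniform convergence, all empirical errors and disagreements in $\mathcal H$ are within $O(\sqrt{\log n/n})\le\eta$ of their means. Thus $g$ has excess error $o(1)$ and differs from $\lambda$ on at most $2\eta n$ indices. Since $\eta n_0\to0$, it agrees with $\lambda$ on the whole chosen block with probability $1-o(1)$.

The unlabeled blocks $X_1,\dots,X_K$ are independent, so their mutual informations with $g$ satisfy $\sum_j I(g;X_j)\le\ln|\mathcal C|$. By Pinsker's inequality, replacing the chosen block with a fresh sample independent of $g$ costs at most $\sqrt{\ln|\mathcal C|/2K}=o(1)$ in total variation. The answers depend on $\mathcal D$ only through $\mathcal D_{\mathcal X}$. So, up to $o(1)$, $\mathcal B$ is run on the realizable distribution given by $\mathcal D_{\mathcal X}$ and $g$.

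Therefore $\mathbb E\,\mathrm{dis}(\hat h,g)\le\alpha/100+o(1)$. By Markov's inequality, $\mathrm{dis}(\hat h,g)\le\alpha/2$ with probability at least $0.98-o(1)$. The triangle inequality finishes the proof. ∎

The next lemma is the vertical decomposition of [CEGS91]; see [EHKS20] for the count $2d$. We prove the form we need.

**Lemma 3.4** (Cells). Let $F$ be a finite set of semi-algebraic relations $\varphi(w,x)$ on $\mathbb R^d\times\mathbb R^q$. There are finitely many semi-algebraic families of *cells* $K_j(x_1,\dots,x_{2d})\subseteq\mathbb R^d$ with the following property. For every $w$ and every finite nonempty $T\subset\mathbb R^q$, some cell with parameters from $T$ contains $w$, and $\varphi(\cdot,x)$ is constant on it for all $\varphi\in F$ and $x\in T$.

*Proof.* We induct on $d$, for all $q$ and $F$. The case $d=0$ is trivial. Write $w=(v,t)$ with $t\in\mathbb R$. The sets $\{t':\varphi((v,t'),x)\}$ have a uniformly bounded number of boundary points. Over all $\varphi\in F$ and $x\in T$, these cut the line into points and open intervals.

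The piece containing $t$ is described by at most two points $x_1,x_2\in T$ and the ranks of its endpoints among their boundary points. So it equals $I_s(v,x_1,x_2)$ for one of finitely many semi-algebraic families $I_s$. We take $I_s$ to be empty where a named endpoint does not exist.

For each $\varphi$, consider two relations between $v'\in\mathbb R^{d-1}$ and $(x,x_1,x_2)$: that $\varphi((v',t'),x)$ holds for all $t'\in I_s(v',x_1,x_2)$, and that it fails for all such $t'$. Both are semi-algebraic by quantifier elimination. Apply the induction hypothesis to these relations, to $v$, and to $\{(x,x_1,x_2):x\in T\}$. This gives a cell $K'\ni v$ that uses $2d-2$ further points of $T$.

For each $\varphi$ and $x\in T$, one of the two relations holds at $v$, and hence throughout $K'$. So $\{(v',t'):v'\in K',\ t'\in I_s(v',x_1,x_2)\}$ is the required cell. ∎

### Proof of Theorem 3.1

Take a $(k,\gamma)$-screener, and set
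$$\zeta=\frac{\alpha}{100},\quad c=\frac{3^{-k}\gamma^2}{5},\quad r=\Big\lceil \frac1c\ln\frac4\zeta\Big\rceil,\quad \tau=(\zeta2^{-r-3})^2,\quad N=\lceil1/\tau\rceil .$$
By Lemma 3.3, it suffices to achieve expected error $\zeta$ on realizable $\mathcal D$. Write $p_y(C)=\mathcal D(C\times\{y\})$. Split the private sample into $2r+1$ equal blocks, each used once.

> **Algorithm 1.** Start with the partition $\Pi=\{\mathcal X\}$, and repeat $r$ times:
>
> 1. Compute estimates $\hat p_y(C)$ for all $C\in\Pi$ and $y\in\{0,1\}$ with the Laplace mechanism. Call $C$ *live* if both its estimates are at least $\tau$.
> 2. Pick a uniform bit $b$. Let $\mathcal L_b$ be the set of live parts with $\hat p_b\ge\hat p_{1-b}$. If it is empty, skip the round. Otherwise let $\pi$ be the distribution on $\mathcal L_b$ proportional to $\sqrt{\hat p_0\hat p_1}$.
> 3. Post $k$ independent calls $C\sim\pi$. Replace any $\bot$ by a default point.
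> 4. Divide a fresh block into groups of $\lfloor\sqrt n\rfloor$ records. Assign label $1-b$ to half of the groups and $b$ to the others. For each group, draw $C\sim\pi$ and take its first point that lies in $C$ and has the assigned label, or a default point if there is none. Pair the points from the two halves.
> 5. Run the screener on $b$, the answers and the pairs. Split every part of $\Pi$ by the resulting set $B$.
>
> Finally, use private selection to output a hypothesis that is constant on each part.

Each record affects at most one pair, so the algorithm is private by composition. It makes at most $kr=O(\log(1/\alpha))$ calls.

For accuracy we use the potential of Kearns and Mansour [KM99]:
$$\phi(C)=\sqrt{p_0(C)p_1(C)},\qquad \Phi=\sum_{C\in\Pi}\phi(C).$$
The best labeling of the parts has error at most $\Phi$. For $\phi(C)>0$, let $P_C$ and $R_C$ be the laws of $x$ given $x\in C$ and $y=1-b$, respectively $y=b$. The inequality $\sqrt{uv}+\sqrt{(1-u)(1-v)}\le1-(u-v)^2/2$ gives
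$$\phi(C\cap B)+\phi(C\setminus B)\le\phi(C)\Big(1-\tfrac12\big(P_C(B)-R_C(B)\big)^2\Big).\tag{1}$$
In particular, $\Phi$ never increases.

Consider one round. With probability $1-o(1)$, all estimates are within $\tau/10$ of the truth, and we condition on such estimates. Then $p_y/\hat p_y\in[0.9,1.1]$ on live parts. The other parts contribute at most $2^r\sqrt{1.1\tau}\le\zeta/4$ to $\Phi$. So the quantities $W_b=\sum_{C\in\mathcal L_b}\sqrt{\hat p_0(C)\hat p_1(C)}$ satisfy
$$W_0+W_1\ge(\Phi-\zeta/4)/1.1 .$$

Fix $b$ with $\mathcal L_b\neq\emptyset$. Since $\mathcal D$ is realizable, $P=\sum_C\pi(C)P_C$ and $R=\sum_C\pi(C)R_C$ form a screening instance. The $\Theta(\sqrt n)$ pairs from Step 4 are within $o(1)$ in total variation of independent draws from $P\times R$.

A call to $C\in\mathcal L_b$ is answered with probability at least $1-e^{-1.8}$. Given an answer, its unseen label is $b$ with probability at least $0.45$. So the law of each answer is at least $R/3$ as a measure, and the joint law of the answers is at least $3^{-k}R^k$. Consequently
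$$\mathbb E[\mathrm{adv}(B)^2]\ge3^{-k}\gamma^2-o(1).$$

By (1) and Jensen's inequality, $\Phi$ drops by at least $0.45\,W_b\,\mathrm{adv}(B)^2$. Averaging over $b$, the expected drop is at least $c(\Phi-\zeta/4)-o(1)$. After $r$ rounds,
$$\mathbb E\Phi\le\zeta/4+(1-c)^r+o(1)\le\zeta/2+o(1).$$
The output therefore has expected error at most $\zeta$ for large $n$. ∎

### Proof of Theorem 3.2

Semi-algebraic classes have finite VC dimension, so Lemma 3.3 applies. Let $\mathcal D$ be realized by $h_{w^*}$, and take the cells of Lemma 3.4 for the relation $h_w(x)=1$. Set
$$\eta=\alpha/400,\qquad k=\lceil4d\,\eta^{-1/r}\rceil,\qquad N=\lceil2k/\eta\rceil,\qquad \Lambda=r/\eta .$$

> **Algorithm 2.** Let $Q_1=\mathcal X$. For $t=1,\dots,r$:
>
> 1. Post the call $Q_t$ $k$ times. Replace any $\bot$ by a default point.
> 2. The cells with parameters among the answers generate a partition of $\mathbb R^d$ into boundedly many atoms. For an atom $A$, let $g_A(x)$ be the common value of $h_w(x)$ over $w\in A$, or $\star$ if there is none.
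> 3. Using a fresh block of $\lfloor n/r\rfloor$ records, privately select $g$ among the $g_A$ under the loss $\mathbf 1[x\in Q_t]\,\big(\mathbf 1[g(x)=\star]+\Lambda\,\mathbf 1[g(x)=1-y]\big)$.
> 4. Set $Q_{t+1}=Q_t\cap g^{-1}(\star)$, and define $\hat h=g$ on $Q_t\setminus Q_{t+1}$.
>
> Define $\hat h=0$ on $Q_{r+1}$.

The algorithm is pure by composition, and it makes $rk=O(rd\,\alpha^{-1/r})$ calls. Let $u_t=\mathcal D_{\mathcal X}(Q_t)$, and let $e_t$ be the mass mislabeled in round $t$.

The atom containing $w^*$ mislabels nothing. To bound how often it abstains, we use a leave-one-out argument as in [KLMZ17]. Take $k+1$ independent points from $\mathcal D_{\mathcal X}$ conditioned on $Q_t$. By Lemma 3.4, at most $2d$ of them define a cell around $w^*$ that determines all $k+1$ labels. If any other point is left out, the atom of $w^*$ built from the remaining $k$ lies in this cell, so it does not abstain on that point. By symmetry, the abstention probability is at most $\rho=2d/(k+1)\le\eta^{1/r}/2$.

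Some answer is $\bot$ with probability at most $k(1-u_t)^N$. This adds at most $ku_t(1-u_t)^N\le k/N\le\eta/2$ to the expected loss. Hence, for large $n$,
$$\mathbb E[u_{t+1}+\Lambda e_t]\le\rho\,\mathbb Eu_t+\eta .$$
It follows that $\mathbb Eu_{r+1}\le\rho^r+2\eta\le3\eta$ and $\mathbb Ee_t\le1/\Lambda$. The expected error is at most $4\eta=\alpha/100$. ∎

**Remark.** Audience members who are not recruited can be protected too. If $j$ members lie in $Q$, publish each with probability $1/(j+10)$, and otherwise answer $\bot$. Changing one member's record then changes the probability of every outcome that does not publish that member by a factor of at most $1.1$. Both theorems survive with a larger $N$. Their proofs need only that an answer has law $\mathcal D(\cdot\mid Q)$, and that $\mathcal D(Q)\Pr[\bot]\to0$ uniformly as $N\to\infty$.

## 4 Lower Bound

Say that $\mathcal H$ has *$d$ alternations* if, for every $L$, there is a sequence of $L$ points on which $\mathcal H$ realizes every labeling that starts with $0$ and changes exactly $d$ times. By Lemma 2.4(c), infinite Littlestone dimension gives one alternation. Halfspaces in $\mathbb R^d$ have $d$ alternations, along the curve $(t,t^2,\dots,t^d)$.

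**Theorem 4.1** (Lower bound). If $\mathcal H$ has $d\ge1$ alternations and $\alpha\le1/5$, then
$$m_{\mathcal H}(\alpha,r)\ \ge\ \frac{rd}4\Big((5\alpha)^{-1/r}-1\Big)\ \ge\ \frac d4\ln\frac1{5\alpha}.$$

For $\alpha\le1/25$ and $r\le\ln(1/\alpha)$ we have $(5\alpha)^{-1/r}\ge\sqrt e$, so the first bound is $\Omega(rd\,\alpha^{-1/r})$. Halfspaces have $d+1$ parameters. In this range, Theorem 3.2 thus gives them $m_{\mathcal H}(\alpha,r)=\Theta(rd\,\alpha^{-1/r})$ and $m_{\mathcal H}(\alpha)=\Theta(d\log(1/\alpha))$.

**Theorem 4.2** (Trichotomy). Every class $\mathcal H$ of finite VC dimension satisfies exactly one of the following.

1. Its Littlestone dimension is finite, and $m_{\mathcal H}(\alpha)=0$ for all $\alpha$.
2. Its Littlestone dimension is infinite, it is screenable, and $m_{\mathcal H}(\alpha)=\Theta(\log(1/\alpha))$.
3. It is not screenable, and $1/(30\alpha)<m_{\mathcal H}(\alpha)\le O(\mathrm{VC}(\mathcal H)/\alpha)$ for all $\alpha\le1/4$.

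Each case occurs.

**Proof overview.** Lemma 4.3 extracts a screener from any learner with few calls. Together with Theorem 3.1, this excludes all rates between $\log(1/\alpha)$ and $1/\alpha$. Lemma 4.4 limits what a private algorithm can say about an ordered set, and we use it twice. Along a random walk, it yields a class that is not screenable. Along a line, it shows that a recruit is essentially uniform in its gap between earlier recruits, which yields Theorem 4.1.

**Lemma 4.3** (Reduction to screening). If $m_{\mathcal H}(\alpha)\le1/(30\alpha)$ for some $\alpha\le1/4$, then $\mathcal H$ is screenable. The screener is pure if the learner is.

*Proof.* Let $\mathcal A$ be $\alpha$-accurate with $m\le1/(30\alpha)$ calls and audience size $N$. Given an instance $(P,R,b)$, put $p=4\alpha$ and
$$\mathcal D_0=R\times\mathrm{Unif}\{0,1\},\qquad \mathcal D_1=\tfrac12\,(P\times\{1-b\})+\tfrac12\,(R\times\{b\}),\qquad \mathcal D=(1-p)\mathcal D_0+p\mathcal D_1 .$$
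Every hypothesis has error $1/2$ on $\mathcal D_0$, and $\mathcal D_1$ is realizable. So, with $G=\hat h^{-1}(1-b)$, the excess error of $\hat h$ on $\mathcal D$ is $p(1-\mathrm{adv}(G))/2$. If this is at most $\alpha$, then $\mathrm{adv}(G)\ge1/2$.

The screener turns each of half its private pairs into one example from $\mathcal D$, and runs $\mathcal A$ on these examples. It answers calls using audiences from $\mathcal D_0$, which it builds from $mN$ public points. For a call $Q$, let $Q^*=\{x:(x,1-b)\in Q\}$. With its remaining pairs, the screener privately selects a set of nearly largest advantage among $\emptyset$, $G$ and the sets $Q^*$. This procedure is private.

Say that $Q$ is *revealing* if $\mathrm{adv}(Q^*)\ge1/(2N)$. Since $\mathcal D_1(Q)-\mathcal D_0(Q)=\mathrm{adv}(Q^*)/2$, any other call has $\mathcal D_1(Q)\le\mathcal D_0(Q)+1/(4N)$.

Couple the simulation with a true run on $\mathcal D$ by replacing each simulated audience member, independently with probability $p$, by a draw from $\mathcal D_1$. The two answers to a call can differ only if a replacement occurs at the first position where either audience meets $Q$. For a call that is not revealing, this has probability at most
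$$p\big(\mathcal D_0(Q)+\mathcal D_1(Q)\big)\sum_{i=0}^{N-1}(1-\mathcal D_0(Q))^i\le p\Big(2\mathcal D_0(Q)+\frac1{4N}\Big)\min\Big\{N,\frac1{\mathcal D_0(Q)}\Big\}\le3p .$$
So, except with probability $3pm\le0.4$, the runs agree until a revealing call is posted.

With probability at least $1/2$, the simulation therefore either posts a revealing call or ends with $\mathrm{adv}(G)\ge1/2$. The selected set has expected advantage at least $1/(4N)-o(1)$, so we have an $(mN,\frac1{5N})$-screener. ∎

The next lemma follows the Ramsey strategy of [ALMM19]. In place of their packing argument we use Hilbert's inequality, in the spirit of the margin bound for thresholds in [FSSS03].

A *system on $[L]$ with $k$ anchors* consists of probability measures $\nu_{s,a}$ on a common space, for $s\in[L]^n$ and $a\in[L]^k$, and functions $f_{x,x'}$ from that space to $[-1,1]$, for $x<x'$ in $[L]$. For each $a$, the map $s\mapsto\nu_{s,a}$ must be $(\epsilon,\delta)$-DP. A *gap* of $a$ is a maximal interval containing no entry of $a$.

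**Lemma 4.4** (Homogeneity). For all $n,k,M,K,\epsilon$ there is an $L$ such that any $K$ systems on $[L]$, each with at most $k$ anchors, admit a set $U\subseteq[L]$ of size $M$ with the following property. In each system, let the entries of $s$ and $a$ be distinct elements of $U$, and fix a gap of $a$. Then $\int f_{x,x'}\,d\nu_{s,a}$ varies by at most $4n\delta+1/n$ over the pairs $x<x'$ of $U\setminus s$ in that gap.

*Proof.* The property passes to subsets, so by iteration it suffices to treat one system, say with $k$ anchors. Fix a small $\theta>0$ and a large integer $w$.

Colour each $(n+k+2)$-subset of $[L]$ by the values of the integral, rounded to multiples of $\theta$, under all assignments of its elements to $(s,a,x,x')$. By Ramsey's theorem, for large $L$ there is a monochromatic set of size $\max\{M,n+k+w\}$. On it, the integral is within $\theta$ of a number $F(\sigma)$ that depends only on the order type $\sigma$ of $(s,a,x,x')$.

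Suppose $x$ immediately follows $s_i$ in $\sigma$, and let $\sigma'$ exchange them. The same argument will apply with $x'$ in place of $x$. Place the other entries so that $w$ consecutive elements $u_1<\dots<u_w$ of the monochromatic set are left free for $s_i$ and $x$. Let $\nu_j$ be the measure with $s_i=u_j$, and let $f_l$ be the function with $x=u_l$.

By privacy, $\nu_j$ equals $g_j\nu_1$ plus a nonnegative measure of mass at most $\delta$, where $0\le g_j\le e^\epsilon$. So $\int f_lg_j\,d\nu_1$ is within $\delta+\theta$ of $F(\sigma)$ for $l>j$, and of $F(\sigma')$ for $l<j$.

Hilbert's inequality states that $|\sum_{l\ne j}y_lz_j/(l-j)|\le\pi\|y\|_2\|z\|_2$. Applying it pointwise gives
$$\Big|\sum_{l\ne j}\frac1{l-j}\int f_lg_j\,d\nu_1\Big|\le\pi e^\epsilon w .$$
Since $\sum_{l>j}1/(l-j)\ge w(\ln w-1)$, we obtain
$$|F(\sigma)-F(\sigma')|\le2\delta+2\theta+\frac{\pi e^\epsilon}{\ln w-1}.$$
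Any two positions of the pair $x<x'$ within one gap are joined by at most $2n$ such exchanges. Taking $\theta$ small and $w$ large proves the lemma. ∎

**Lemma 4.5.** Some class of VC dimension at most $2$ is not screenable.

*Proof.* Take $6$-regular graphs with girth tending to infinity and uniform edge expansion $c>0$ [LPS88]. That is, at least $c\min\{|A|,|V\setminus A|\}$ edges leave each vertex set $A\subseteq V$. Discard those of girth below $8$. Let $\mathcal X$ be the disjoint union of their vertex sets. Let $\mathcal H$ consist of the balls of radius at most one eighth of the girth of their graph.

*VC dimension.* Suppose three points lie in a ball of $\mathcal H$. All balls of $\mathcal H$ that meet it lie within three eighths of the girth from its centre, and this region is a tree. Let $o$ be the median of the three points in this tree, and let $x$ be the point closest to $o$. From any centre, the path to one of the other two points passes through $o$. So a ball containing those two also contains $x$, and the triple is not shattered.

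*A bounded flow.* Fix one graph, with vertex set $V$. For $B\subseteq V$, let $f_B=\mathbf 1_B-|B|/|V|$. Then $|\sum_{v\in A}f_B(v)|\le\min\{|A|,|V\setminus A|\}$ for all $A$. By max-flow min-cut, there is an antisymmetric function $\omega_B$ on directed edges with
$$|\omega_B|\le1/c,\qquad \sum_{v'\sim v}\omega_B(v,v')=f_B(v).$$
We will read this flow forwards and backwards along a random walk. Bounded flows of this kind appear in [BW92], and the time-reversal idea in [LZ88].

*The experiment.* Suppose a $(k,\gamma)$-screener exists. Given $n$, take $L$ from Lemma 4.4 for three systems with no anchors and $M=n^3+3$. Choose a graph with girth at least $16L$ and $|V|\ge n^26^{2L+1}$. Let $v_1,\dots,v_{2L}$ be a stationary simple random walk, and write $e_t=(v_{2t-1},v_{2t})$.

For $s\in[L]^n$, run the screener with $b=0$ and uniform public vertices. Its $i$th private pair is a random endpoint of $e_{s_i}$ together with an independent uniform vertex. Let $B$ be the output intersected with $V$, and let $\nu_s$ be the joint law of $B$ and the walk. The map $s\mapsto\nu_s$ is $(\epsilon,\delta)$-DP.

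Apply Lemma 4.4 to the functions $f_B(v_{2x-1})$, $f_B(v_{2x})$ and $c\,\omega_B(e_x)$, which ignore $x'$. Reserve the largest element of $U$ for $x'$. Of the rest, let $t^-$ be the smallest, $t^+$ the largest, and $U^\circ$ the set of the $n^3$ others.

Fix $s$ with distinct entries in $U^\circ$. Given $B$ and $v_{2t^+-1}$, the vertex $v_{2t^+}$ is a uniform neighbour of $v_{2t^+-1}$. By reversibility, given $B$ and $v_{2t^-}$, the vertex $v_{2t^--1}$ is a uniform neighbour of $v_{2t^-}$. So for $t\in U^\circ\setminus s$, writing $\approx$ for equality up to $o(1)$,
$$\mathbb Ef_B(v_{2t-1})\approx\mathbb Ef_B(v_{2t^+-1})=6\,\mathbb E\omega_B(e_{t^+})\approx6\,\mathbb E\omega_B(e_{t^-})=-\mathbb Ef_B(v_{2t^-})\approx-\mathbb Ef_B(v_{2t}).\tag{2}$$

Given the walk, let $P$ be the law of a random endpoint of $e_t$, for uniform $t\in U^\circ$. Now draw $s_1,\dots,s_n,t$ independently from $U^\circ$. Given the walk, the first coordinates of the private pairs are then independent draws from $P$. The indices are distinct with probability $1-o(1)$, so (2) gives
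$$\mathbb E\big[P(B)-|B|/|V|\big]=o(1).$$

The ball of radius $2L$ around $v_1$ belongs to $\mathcal H$ and contains the support of $P$. Let $R$ be uniform on the rest of $V$. Then $(P,R,0)$ is an instance, and $R$ is within $1/n^2$ of uniform in total variation. Replacing the $n+k$ uniform vertices by draws from $R$ gives $\mathbb E\,\mathrm{adv}(B)=o(1)$, averaged over the walk. For large $n$, this contradicts $\gamma>0$. ∎

### Proof of Theorem 4.1

Fix an $\alpha$-accurate learner with round sizes $k_1,\dots,k_r$ and audience size $N$. Let $n$ be large.

**The distribution.** Identify $[L]$ with a sequence witnessing $d$ alternations. Let $B$ stand for any of the $2m+1$ subsets of the domain produced in a run: a slice $\{x:(x,y)\in Q\}$ of one of the calls, or $\hat h^{-1}(1)$.

A *script* is a sequence in $(\mathcal Z\cup\{\bot\})^m$. It answers the $j$th call by its $j$th entry if that entry lies in the call, and by $\bot$ otherwise. We define one system for each choice of $B$, of labels for the private sample, and of a pattern in $\{0,1,\bot\}^m$ for the script. In it, $s$ lists the private points, $a$ lists the script's points, $\nu_{s,a}$ is the law of $B\cap[L]$, and $f_{x,x'}=\mathbf 1[x,x'\in B]$.

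Lemma 4.4 gives a set $U$ of size $M=2dn^3$. Let $\mu$ be uniform on $U$. Cut $U$ into $d$ equal consecutive segments, and label it starting with $0$ and changing exactly at the midpoint of each segment. This defines a realizable distribution $\mathcal D$, on which we run the learner. For $I,J\subseteq U$, put
$$Y(B;I,J)=\mu(B\cap J)\mu(I)-\mu(B\cap I)\mu(J).$$

**Claim 4.6.** Let $B$ be produced in round $t$, where the output counts as round $r+1$. Let $I,J$ be functions of the answers before round $t$ that always lie in a common gap of those answers. Then $\mathbb E|Y(B;I,J)|=o(1)$, uniformly over these functions.

*Proof.* First fix the private sample and a script for the first $t-1$ rounds, padded with $\bot$, with all points distinct and in $U$. Compute $I,J$ from the script. Then $Y=\sum_xc_x\mathbf 1_B(x)$, where the $c_x$ are supported in one gap, $\sum_xc_x=0$ and $|c_x|\le1/M$. For any constant $\beta$,
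$$\mathbb EY^2=\sum_{x,x'}c_xc_{x'}\big(\Pr[x,x'\in B]-\beta\big).$$
At most $(2n+1)M$ pairs are diagonal or meet the private sample. Lemma 4.4 applies to all others. So $\mathbb EY^2\le4n\delta+1/n+(2n+1)/M=o(1)$.

In the true run, condition on the private sample and all audiences. Their points are distinct with probability $1-o(1)$. The answers before round $t$ then form one of at most $(N+1)^m$ scripts. With the same coins, the run against that script produces the same $B$. So $|Y|$ is at most the sum of its values over these scripts, and the number of scripts does not depend on $n$. ∎

**The potential.** Let $I_{i,y}$ be the longest interval that starts at the midpoint of segment $i$, lies in the half labeled $y$, and contains no answer so far. Define
$$\ell_i=\max\Big\{\alpha,\ 2d\min_y\mu(I_{i,y})\Big\},\qquad \Psi=\prod_{i=1}^d\ell_i^{-1/(2d)}.$$
Initially $\Psi=1$, and always $\Psi\le\alpha^{-1/2}$. Below, $E$ denotes a nonnegative random variable with expectation $o(1)$, which may change from line to line.

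**One round.** Condition on the run up to and including the calls of round $t$. Primes denote values after the round. Let $\kappa_i$ be the expected number of this round's answers in $I_{i,0}\cup I_{i,1}$, so that $\sum_i\kappa_i\le k_t$.

Fix $u>1$. The event $\ell_i'<\ell_i/u$ requires $\ell_i>\alpha$, so assume this. It also requires, for some $y$, an answer in the set $J$ of the $\lceil|I|/u\rceil$ points of $I=I_{i,y}$ nearest the midpoint.

Consider a call whose slice at label $y$ is $B$. Its answer falls in $J$ with probability $z\mu(B\cap J)$ and in $I$ with probability $z\mu(B\cap I)$, for a common factor $z\le N$. Since $\mu(I)\ge\alpha/2d$ and $|I|\ge\alpha n^3$,
$$\mu(B\cap J)\le\Big(\frac1u+\frac1{\alpha n^3}\Big)\mu(B\cap I)+\frac{2d}\alpha|Y(B;I,J)|.$$
Sum over the calls and over $y$. By Claim 4.6, $\Pr[\ell_i'<\ell_i/u]\le\kappa_i/u+E$, where $\mathbb EE=o(1)$ uniformly in $u$. Setting $u=v^2$ and integrating over $1\le v\le\alpha^{-1/2}$ gives
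$$\mathbb E\sqrt{\ell_i/\ell_i'}\le1+\int_1^\infty\min\{1,\kappa_i/v^2\}\,dv+E\le\sqrt{1+4\kappa_i}+E .$$
The last step holds because one plus the integral equals $1+\kappa_i$ for $\kappa_i\le1$, and $2\sqrt{\kappa_i}$ otherwise.

By the AM–GM inequality, $\Psi'/\Psi\le\frac1d\sum_i\sqrt{\ell_i/\ell'_i}$. Using concavity and removing the conditioning, we get $\mathbb E\Psi'\le\sqrt{1+4k_t/d}\;\mathbb E\Psi+o(1)$. After all rounds,
$$\mathbb E\Psi\le\prod_{t=1}^r\Big(1+\frac{4k_t}d\Big)^{1/2}+o(1)\le\Big(1+\frac{4m}{rd}\Big)^{r/2}+o(1).\tag{3}$$

**The output.** Let $B=\hat h^{-1}(1)$. The final intervals $I_{i,0}$ and $I_{i,1}$ lie in a common gap. Suppose $\ell_i>\alpha$, and let $\beta_y$ be the density of $B$ in $I_{i,y}$. The error on these two intervals is
$$\beta_0\,\mu(I_{i,0})+(1-\beta_1)\,\mu(I_{i,1})\ \ge\ \frac{\ell_i}{2d}(1+\beta_0-\beta_1)\ \ge\ \frac{\ell_i}{2d}-\frac{2d}\alpha|Y(B;I_{i,0},I_{i,1})|.$$
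By Claim 4.6 and the AM–GM inequality,
$$\mathrm{err}(\hat h;\mathcal D)\ge\frac1{2d}\sum_i(\ell_i-\alpha)-E\ge\frac12(\Psi^{-2}-\alpha)-E .$$

With probability at least $0.9-o(1)$, the error is at most $\alpha$ and $E\le\alpha/2$. On this event, $\Psi\ge(4\alpha)^{-1/2}$. Comparing with (3) and letting $n\to\infty$,
$$\Big(1+\frac{4m}{rd}\Big)^r\ge\frac{0.81}{4\alpha}\ge\frac1{5\alpha}.$$
This is the first inequality of the theorem. The second follows from $e^x-1\ge x$. ∎

### Proof of Theorem 4.2

If the Littlestone dimension is finite, then $m_{\mathcal H}(\alpha)=0$ by Lemma 2.4(b), and $\mathcal H$ is screenable by Lemma 4.3. So the conditions defining the three cases are exclusive and exhaustive.

In the second case, Theorem 3.1 gives the upper bound, and Theorem 4.1 with $d=1$ gives the lower bound. In the third case, Lemma 4.3 gives the lower bound, and Lemma 2.4(d) gives the upper bound.

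Finite classes fall in the first case. Thresholds on $\mathbb Q$ fall in the second, by Theorems 3.2 and 4.1. The class of Lemma 4.5 falls in the third. ∎

**Remark.** Lemma 4.3 and Theorem 3.1 preserve purity. So under pure DP, too, every VC class has rate $O(\log(1/\alpha))$ or $\Theta(1/\alpha)$, and the logarithm is tight when the Littlestone dimension is infinite. We leave open which smaller rates occur under pure DP, and whether screenability has a combinatorial description.
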